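\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{mdframed}
\usepackage{hyperref}

\newmdtheoremenv{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Qb}{\mathbf Q}
\newcommand{\Vb}{\mathbf V}
\newcommand{\rb}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathsf n}
\newcommand{\Lnorm}[1]{\big\|#1\big\|_{L_2}}
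\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\title{Sharp Sample Complexity of Multi-Objective Reinforcement Learning with Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-objective reinforcement learning (MORL), one data set must serve every weighting of $m$ reward functions.
We study this problem in discounted Markov decision processes with $S$ states, $A$ actions and effective horizon $H$, given a generative model.
The best existing upper and lower bounds on its sample complexity differ by three logarithmic factors.
We prove that model-based envelope value iteration finds $\epsilon$-accurate values and $\epsilon$-optimal policies for all preferences, with probability $1-\delta$, from
\[
O\bigg(\frac{SAH^3}{\epsilon^2}\bigg[\min\bigg\{S,\ \log\Big(e+\frac{m}{\log(eSA)}\Big)\log\Big(e+\frac{SA}{\log(em)}\Big)\bigg\}+\log\frac{SA}{\delta}\bigg]\bigg)
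\]
samples, for every $\epsilon\in(0,H]$.
When $A^H\ge S$, we prove a lower bound that matches up to an absolute constant for every $m$.
It applies to all algorithms that sample uniformly, and to all adaptive algorithms when $A$ is at most polynomial in $S$.
To our knowledge, this is the first constant-factor characterization of the sample complexity of MORL.
\end{abstract}

\section{Introduction}

A decision maker often has to gather data before knowing how its goals will be weighed.
The operator of a reservoir, for instance, cares about power generation, irrigation and flood risk.
The weights on these goals are negotiated after a study has been run, and frequently in light of its findings.
The study is therefore useful only if its conclusions hold for all weights at once.
Multi-objective reinforcement learning (MORL) formalizes this requirement: the learner knows $m$ reward functions, samples the unknown dynamics, and must then answer every linear preference.

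How much does this requirement cost?
With a generative model, a single objective needs on the order of $SAH^3\epsilon^{-2}\log(SA/\delta)$ uniformly allocated samples \citep{azar2013,zurek2026}, where $H=1/(1-\gamma)$.
\citet{zhou2020} showed that roughly $m$ times as many suffice for all preferences.
\citet{wang2026} recently reduced the dependence on $m$ to a logarithm.
Once the cost of multiple objectives is logarithmic, however, a bound that is tight only up to logarithms does not identify it.
If $S$, $A$, $m$ and $H/\epsilon$ are all fixed powers of a parameter $n$, the known bounds place the factor multiplying $SAH^3/\epsilon^2$ between $\log n$ and $\log^4n$.
The lower end is the cost of a single objective, so in this regime it was not known whether MORL is any harder than ordinary reinforcement learning.
We are led to ask:
\begin{center}
\textit{What is the sample complexity of MORL, up to an absolute constant?}
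\end{center}

\paragraph{Our contributions}
The answer is governed by
\begin{equation}\label{eq:Gamma}
\Gamma=\min\{S,\beta\lambda\},\qquad
\beta=\log\Big(e+\frac{m}{\log(eSA)}\Big),\qquad
\lambda=\log\Big(e+\frac{SA}{\log(em)}\Big).
\end{equation}
We show that the algorithm of \citet{zhou2020} needs only $O(SAH^3\epsilon^{-2}(\Gamma+\log(SA/\delta)))$ samples (Theorem~\ref{thm:upper}).
The bound contains no logarithm of $H$ or $1/\epsilon$, and it covers policies as well as values.
We also prove a matching lower bound (Theorem~\ref{thm:lower}), which shows that the product of two logarithms in $\Gamma$ is unavoidable.
In the example above, the correct factor is $\log^2n$.

\paragraph{Notation}
Logarithms are natural unless a base is shown.
The letters $c,C$ denote positive absolute constants that may change from line to line.
We write $\Delta_m$ for the probability simplex in $\RR^m$, $e_i$ for its vertices, $\one$ for the all-ones vector, and $x_\pm=\max\{\pm x,0\}$.
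Inequalities between functions hold pointwise.
For a real random variable $Z$, let $\|Z\|_{L_2}=(\EE Z^2)^{1/2}$.
Relative entropy and mutual information are denoted by $\KL$ and $I$.

\section{Related Work}

We refer to \citet{roijers2013} for a survey of MORL, and discuss three lines of work that bear directly on our results.

\paragraph{Multiple objectives}
\citet{yang2019} introduced the envelope update.
\citet{zhou2020} analyzed its model-based version and proved that $O(mH^3\epsilon^{-2}\log(mSAH/(\epsilon\delta)))$ samples per state--action pair suffice to estimate all optimal values when $\epsilon<1$.
The closest work to ours is that of \citet{wang2026}.
By rounding the preference and chaining over covers of the reward hull, it obtains $\epsilon$-optimal policies from
\begin{equation}\label{eq:wang}
O\bigg(\frac{H^3}{\epsilon^2}\log^2\frac{eH}{\epsilon}\Big[\log(eSA)\log(em)+\log\frac{eSAH^2}{\epsilon\delta}\Big]\bigg)
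\end{equation}
samples per pair.
It also shows that the cost saturates at $S$ up to logarithms, and gives a lower bound of order $SAH^3\epsilon^{-2}\min\{S,\log(em)\}$ on the total, with a further $\log\log A$ loss for small $m$.
Its rounding step, one-sided variance estimate, rare-exit instances and action code all have counterparts below.
In the online episodic setting, \citet{wu2021} obtain an upper bound proportional to $\min\{m,S\}$.
They also state a lower bound with this factor, whose proof does not apply under the $\ell_1$ normalization \citep[Table~1]{wang2026}.
\citet{chen2026} treat a finite list of rewards, and \citet{jin2020} treat all rewards.

\paragraph{A single objective}
The $H^3$ rate and the total variance argument behind it are due to \citet{azar2013}.
\citet{agarwal2020} introduced the absorbing-state argument for empirical planning, and \citet{li2020} reached the full range of $\epsilon$.
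\citet{zurek2026} found the exact factor $\log(SA/\delta)$ for nonadaptive sampling by exploiting monotonicity in the absorbing-state parameter.
Our Lemma~\ref{lem:loo} is a variant of their idea.

\paragraph{Chaining and information}
Our covering estimate is of the classical Maurey type \citep{carl1985,carl1988}.
Chaining with mutual information in place of covering numbers was developed in \citep{asadi2018,zhou2022,liu2025}.
We make a convex functional telescope across scales, as in Talagrand's ellipsoid theorem \citep{talagrand2014} and the interpolation method of \citet{vanhandel2018}.
We bound prediction error by information gain, as do \citet{russo2016}.
Our main technical step is to run these two arguments in a single chain, at the variance scale of a Markov decision process.
For restricted isometries, \citet{burstein2026} recently obtained an analogous two-logarithm bound by an entropic descent method.
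We do not use their result.

\section{Preliminaries}

\paragraph{Discounted multi-objective Markov decision processes (MOMDPs)}
An MOMDP $(\cS,\cA,\gamma,\rb,P,\Omega)$ has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$, a known reward $\rb:\cS\times\cA\to[0,1]^m$, an unknown transition kernel $P$, and a nonempty set $\Omega\subseteq\{w\in\RR^m:\|w\|_1\le1\}$ of preferences.
Policies are maps $\pi:\cS\to\cA$.
The expected discounted reward vectors of $\pi$, started from a state or from a state--action pair, are $\Vb^\pi(s)$ and $\Qb^\pi(s,a)$.
We write $\Vb^*(s;w)$ and $\Qb^*(s,a;w)$ for these vectors under a policy that is optimal for the scalar reward $w^\top\rb$.

\paragraph{Problem statement}
A generative model returns an independent draw from $P(\cdot|s,a)$ for any requested pair.
We consider two goals.
The first, as in \citep{zhou2020}, is to find a function $\Qb:\cS\times\cA\times\Omega\to\RR^m$ with
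\begin{equation}\label{eq:value}
d(\Qb,\Qb^*):=\sup_{s,a,\,w\in\Omega}\big|w^\top\Qb(s,a;w)-w^\top\Qb^*(s,a;w)\big|\le\epsilon .
\end{equation}
The second, as in \citep{wang2026}, is to find policies $(\pi_w)_{w\in\Omega}$ with
\begin{equation}\label{eq:policy}
\sup_{s,\,w\in\Omega}\big(w^\top\Vb^*(s;w)-w^\top\Vb^{\pi_w}(s)\big)\le\epsilon .
\end{equation}

\paragraph{The envelope update \citep{yang2019}}
Let $[\cH\Qb](s;w)$ be a vector among $\{\Qb(s,a;w'):a\in\cA,w'\in\Omega\}$ whose inner product with $w$ is largest.
For a kernel $\hat P$, define
\begin{equation}\label{eq:update}
\hat\cT\Qb(s,a;w)=\rb(s,a)+\gamma\sum_{s'}\hat P(s'|s,a)[\cH\Qb](s';w),
\end{equation}
and let $\hat\Qb^*$ be the analogue of $\Qb^*$ under $\hat P$.
The following convergence bound is stated in \citep{zhou2020}.
Appendix~\ref{app:upper} contains a direct proof.

\begin{proposition}\label{prop:vi}
If $\Qb_0\equiv H\one$ and $\Qb_t=\hat\cT\Qb_{t-1}$, then the maxima defining $\cH\Qb_t$ are attained and $d(\Qb_t,\hat\Qb^*)\le\gamma^tH$.
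\end{proposition}

\section{Sharp bounds for model-based envelope value iteration}

Algorithm~\ref{alg} is the method of \citet{zhou2020}, followed by a rounding step as in \citep{wang2026} to extract policies.

\paragraph{Data collection phase}
The learner draws $N$ next states from each pair and lets $\hat P(\cdot|s,a)$ be their empirical distribution.

\paragraph{Evaluation phase}
The learner applies the update \eqref{eq:update} $T$ times.
Let $\cC$ be a smallest subset of $\Omega$ such that each $w\in\Omega$ has a rounding $\bar w\in\cC$ with
\begin{equation}\label{eq:round}
\max_{s,a}|(w-\bar w)^\top\rb(s,a)|\le\epsilon/(8H).
\end{equation}
This set is fixed before sampling.
The policy returned for $w$ is greedy for $\bar w$.
The value estimates are not rounded.

\begin{algorithm}[ht]
\caption{Model-based envelope value iteration with policy extraction}\label{alg}
\begin{algorithmic}[1]
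\REQUIRE $\cS,\cA,\gamma,\rb,\Omega$, a generative model, accuracy $\epsilon$, integers $N$ and $T$.
\STATE Draw $N$ next states from every pair and form $\hat P$.
\STATE Set $\Qb_0\equiv H\one$, and $\Qb_t=\hat\cT\Qb_{t-1}$ for $t=1,\dots,T$.
\STATE For $w\in\Omega$, choose $\pi_w(s)\in\arg\max_a\bar w^\top\Qb_T(s,a;\bar w)$.
\RETURN $\Qb_T$ and $(\pi_w)_{w\in\Omega}$.
\end{algorithmic}
\end{algorithm}

Our main result is the following guarantee, with $\Gamma$ as in \eqref{eq:Gamma}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_1$ with the following property.
Let $\epsilon\in(0,H]$, $\delta\in(0,1)$, and
\[
N\ge\frac{c_1H^3}{\epsilon^2}\Big(\Gamma+\log\frac{SA}{\delta}\Big),\qquad T\ge H\log\frac{16H^2}{\epsilon}.
\]
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies both \eqref{eq:value} and \eqref{eq:policy}.
\end{theorem}

\begin{remark}
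Since $\Gamma=O(\log(em)\log(eSA))$, Theorem~\ref{thm:upper} improves \eqref{eq:wang} by at least the factor $\log^2(eH/\epsilon)$, up to a constant.
If $m=O(\log(eSA))$, then $\beta=O(1)$ and the bound has the same order as the optimal bound for one objective \citep{zurek2026}.
\end{remark}

\begin{remark}
Chaining over covers pays $\sqrt{\beta\lambda}$ at each of $\log(H/\epsilon)$ scales, and this is the source of the extra factor in \eqref{eq:wang}.
We instead describe the worst preference for the observed sample by a sequence of random messages.
Scale $k$ then costs $\sqrt{b_k(2+\iota_k)}$, where $b_k$ is an increment of relative entropy on the objectives and $\iota_k$ is the information gained about a visited state--action pair.
The two sequences sum to $O(\beta)$ and $O(\lambda)$, and only $O(\lambda)$ scales matter.
By the Cauchy--Schwarz inequality, all scales together cost $O(\sqrt{\beta\lambda})$.
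\end{remark}

We next turn to optimality.

\begin{definition}
Fix $S,A,m,\gamma$ and one of the goals \eqref{eq:value} and \eqref{eq:policy}.
An algorithm is \emph{$(\epsilon,\delta)$-correct} if, on every MOMDP with these parameters and $\Omega=\Delta_m$, it stops almost surely and meets the goal with probability at least $1-\delta$.
It may be randomized and may choose its queries adaptively.
\end{definition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property.
Let $S\ge32$, $A\ge2$, $m\ge1$, $H\ge2$, $A^H\ge S$, $0<\epsilon\le H/20000$ and $0<\delta\le1/8$.
Consider an $(\epsilon,\delta)$-correct algorithm for either goal.
\begin{itemize}
\item[(a)] If it draws $N$ samples from every pair, then
\[
N\ge\frac{c_2H^3}{\epsilon^2}\Big(\Gamma+\log\frac{SA}{\delta}\Big).
\]
\item[(b)] In general, its expected total number of samples on some MOMDP is at least
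\[
\frac{c_2SAH^3}{\epsilon^2}\Big(\Gamma\cdot1\{m\ge36\log(SA)\}+\log\frac S\delta\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) matches Theorem~\ref{thm:upper} for every $m$.
Part (b) matches it whenever $\log A=O(\log S)$, because $m<36\log(SA)$ implies $\Gamma=O(\log(SA))$.
The condition $A^H\ge S$ holds, for example, when $H\ge\log_2S$.
\end{remark}

\begin{remark}
By a union bound and \citep{zurek2026}, the $m$ individual objectives can be learned from $O(H^3\epsilon^{-2}\log(mSA/\delta))$ samples per pair.
For their convex hull, Theorem~\ref{thm:lower} turns the sum $\log m+\log(SA)$ into the product $\beta\lambda$, until it saturates at $S$.
Serving all preferences is therefore harder, by an unbounded factor, than serving all objectives.
\end{remark}

\section{Conclusion}

We have determined the sample complexity of MORL with a uniformly sampled generative model up to an absolute constant, for both values and policies, under the conditions of Theorem~\ref{thm:lower}.
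It is attained by model-based envelope value iteration.
Two cases remain open: very short horizons with $A^H<S$, and an additive $\log A$ for adaptive algorithms when $A$ is superpolynomial in $S$.
Our results count samples only, and do not address the cost of representing $\Qb_T$ or $\cC$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We begin with the optimization error.

\begin{proof}[Proof of Proposition \ref{prop:vi}]
Let $q_t^w$ be the $t$-th iterate of scalar $Q$-value iteration for $(\hat P,w^\top\rb)$, started at $Hw^\top\one$.
We claim that $w^\top\Qb_t(s,a;w')\le q_t^w(s,a)$ for all $w,w'\in\Omega$, with equality if $w'=w$.
This holds for $t=0$.
If it holds for $t$, then the maximum defining $[\cH\Qb_t](s;w)$ is attained at $w'=w$.
Moreover $w^\top[\cH\Qb_t](s;w')\le\max_aq_t^w(s,a)$, with equality if $w'=w$.
Substituting in \eqref{eq:update} proves the claim for $t+1$.
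Scalar value iteration is a $\gamma$-contraction and its initial error is at most $H\|w\|_1\le H$, which gives the result.
\end{proof}

\paragraph{Normalization}
Replace each objective $r_i$ by the two objectives $(1\pm r_i)/2$, with weights $(w_i)_\pm+(1-\|w\|_1)/(2m)$.
The new preference lies in $\Delta_{2m}$ and its scalar reward is $(1+w^\top\rb)/2$.
Doubling $m$ changes $\beta\lambda$ by at most a constant factor.
When comparing $P$ with $\hat P$, we may therefore assume $\cC\subseteq\Delta_m$.
For $z\in\RR^m$ and $w\in\Delta_m$, put
\[
r_z=z^\top\rb,\qquad v_z^\pi=z^\top\Vb^\pi/H,\qquad v_w=\max_\pi v_w^\pi,\qquad G_w^\pi=v_w-v_w^\pi ,
\]
and let $\hat v_w$ be the analogue of $v_w$ under $\hat P$.
Errors in these units are multiplied by $2H$ to recover errors in the original units.
The functions $v_w$ and $G_w^\pi$ take values in $[0,1]$, the map $w\mapsto v_w$ is convex, and
\begin{equation}\label{eq:lip}
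|v_w^\pi-v_u^\pi|,\ |v_w-v_u|\ \le\ \|r_{w-u}\|_\infty\le\tfrac12\|w-u\|_1\qquad(w,u\in\Delta_m).
\end{equation}
Fix $\theta=1/100$, and let $\eta=2^{-n_*}$ be the power of two in $(\epsilon/(16H),\epsilon/(8H)]$.

We index pairs by $j=(s_j,a_j)$.
Write $P_j=P(\cdot|s_j,a_j)$ and $\xi_j=\hat P_j-P_j$, and let $\Var_j$ and $\sd_j$ denote variance and standard deviation under $P_j$.
For a fixed $g\in\RR^{\cS}$ and $x>0$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\Big(|\xi_jg|>\sd_j(g)\sqrt{2x/N}+2\|g\|_\infty x/N\Big)\le2e^{-x}.
\end{equation}
In terms of the norm $\nn_j(g)=\sd_j(g)/\sqrt H+\|g\|_\infty/H$, this implies
\begin{equation}\label{eq:bern2}
\Pr\big(|\xi_jg|>t\,\nn_j(g)\big)\le2e^{-Nt^2/(2H)}\qquad(0<t\le1).
\end{equation}

We will also use $\log\binom{x+y}{y}\le y(1+\log(1+x/y))$ and
\begin{equation}\label{eq:logs}
\log(e+m/\lambda)\le C\beta,\qquad\log(e+SA/\beta)\le C\lambda .
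\end{equation}
To see the first bound in \eqref{eq:logs}, note that $\log(em)\le\sqrt{SA}$ implies $\lambda\ge\frac12\log(eSA)$.
Otherwise $\log(eSA)\le1+2\log\log(em)\le C\sqrt m$, so that $\log(e+m)\le C\beta$.
The second bound is symmetric.

\subsection{Covers and variances}

\begin{lemma}\label{lem:cover}
For $\tau\in(0,1]$, the simplex $\Delta_m$ has a partition into at most $\exp(C\beta\lambda/\tau^2)$ cells such that $\|r_{w-u}\|_\infty\le\tau$ whenever $w,u$ share a cell.
In particular, $\log|\cC|\le C\beta\lambda/\eta^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:logs}, there is an integer $t$ with $\lambda\le t\le C\lambda/\tau^2$ and $2e^{-t\tau^2/2}\le\beta/(SA)$.
Draw $t$ objectives independently from $w$ and average their rewards.
By Hoeffding's inequality, the expected number of pairs at which this average differs from $r_w$ by more than $\tau/2$ is at most $\beta$.
Fix an outcome with at most $b=\lceil\beta\rceil$ such pairs.
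Label $w$ by the multiset of objectives, the set of exceptional pairs, and, for each exceptional $j$, the one of $\lceil1/\tau\rceil$ equal subintervals of $[0,1]$ that contains $r_w(j)$.
Preferences with equal labels have rewards within $\tau$.
There are at most $\binom{m+t}{t}\binom{SA+b}{b}\lceil1/\tau\rceil^b$ labels, and \eqref{eq:logs} gives the stated bound.
For $\cC$, take $\tau=\eta/2$ and one preference from each cell that meets $\Omega$.
\end{proof}

Fix a start state $s_0$.
Let $\mu^\pi$ be the discounted occupancy distribution of $\pi$ on pairs, under $P$ and started at $s_0$.
Write $\EE_\pi$ for expectation over $J\sim\mu^\pi$.
Telescoping gives
\begin{equation}\label{eq:flow}
H\,\EE_\pi[g(s_J)-\gamma P_Jg]=g(s_0)\qquad(g\in\RR^\cS).
\end{equation}
Define a Hilbert seminorm and its monotone envelope by
\[
|g|_j^2=g(s_0)^2+\gamma(P_jg)^2+\gamma H\Var_j(g),\qquad[g]_j=\inf\{|h|_j:h\ge g\}.
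\]
The functional $[\cdot]_j$ is monotone, subadditive and positively homogeneous, hence convex.
It satisfies $0\le[g]_j\le|g|_j$, and $[x\one]_j\le\sqrt2\,x$ for $x\ge0$.

\begin{lemma}\label{lem:var}
For every policy $\pi$, $g\in\RR^\cS$, $z\in\RR^m$ and $u\in\Delta_m$:
\begin{itemize}
\item[(a)] $\gamma H\,\EE_\pi\Var_J(g)\le2\|g\|_\infty\big(\|g\|_\infty+2H\,\EE_\pi(g(s_J)-\gamma P_Jg)_-\big)$;
\item[(b)] $\EE_\pi|v_z^\pi|_J^2\le9\,\EE_\pi r_z(J)^2$;
\item[(c)] $\gamma\sqrt H\,\EE_\pi\sd_J(G_u^\pi)\le4\big(\EE_\pi[G_u^\pi]_J^2\big)^{1/2}$.
\end{itemize}
In particular, (a) gives $\gamma\sqrt H\,\EE_\pi\sd_J(v_u)\le\sqrt2$, since $v_u(s_j)\ge\gamma P_jv_u$.
\end{lemma}

\begin{proof}
Put $b_j=g(s_j)-\gamma P_jg$.
Applying \eqref{eq:flow} to $g^2$ gives
\begin{equation}\label{eq:energy}
\EE_\pi|g|_J^2=H\,\EE_\pi\big[g(s_J)^2-(\gamma P_Jg)^2\big]=H\,\EE_\pi\big[b_J^2+2\gamma b_JP_Jg\big].
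\end{equation}
The middle expression is at most $2\|g\|_\infty H\EE_\pi|b_J|$, and $H\EE_\pi|b_J|=g(s_0)+2H\EE_\pi(b_J)_-$ by \eqref{eq:flow}.
This proves (a).

For (b), take $g=v_z^\pi$, so that $b_J=r_z(J)/H$.
With $x^2=\EE_\pi|g|_J^2$ and $y^2=\EE_\pi r_z(J)^2$, the identity \eqref{eq:energy} and Cauchy--Schwarz give $x^2\le y^2+2xy$.
Hence $x\le3y$.

For (c), let $G=G_u^\pi$.
The Bellman equations give $G(s_j)\ge\gamma P_jG$ on the support of $\mu^\pi$.
Take any majorants $h_j\ge G$, and put $R^2=\EE_\pi|h_J|_J^2$ and $x_j=P_jh_j\ge P_jG$.
Then $G(s_0)\le R$ and $\gamma\EE_\pi x_J^2\le R^2$.
Since $0\le(G-x_j)_+\le|h_j-x_j|$,
\[
\sd_j(G)\le\sd_j(\min\{G,x_j\})+\sd_j(h_j).
\]
Let $y_j=\sqrt{P_jG}-P_j\sqrt G\ge0$.
The map $t\mapsto\min\{t^2,x_j\}$ is $2\sqrt{x_j}$-Lipschitz, so
\[
\Var_j(\min\{G,x_j\})\le4x_j\Var_j(\sqrt G)=4x_j\big(\sqrt{P_jG}+P_j\sqrt G\big)y_j\le8x_j^{3/2}y_j .
\]
As $\gamma\sqrt{P_JG}\le\sqrt{G(s_J)}$, applying \eqref{eq:flow} to $\sqrt G$ gives $\gamma H\EE_\pi y_J\le\sqrt{G(s_0)}\le\sqrt R$.
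Jensen's inequality gives $\gamma\EE_\pi x_J^{3/2}\le R^{3/2}$.
By Cauchy--Schwarz, $\gamma\sqrt H\,\EE_\pi\sd_J(G)\le(\sqrt8+1)R\le4R$.
Take the infimum over the majorants.
\end{proof}

\subsection{Describing a random preference}

In this subsection $s_0$ is fixed and $X$ is an arbitrary random variable with finitely many values.
It determines a preference $W\in\Delta_m$ and a policy $\pi$ such that $\|G_W^\pi\|_\infty\le\zeta$, for a constant $\zeta\in(0,1]$.
Given $X$, draw $J\sim\mu^\pi$.

Call a random variable \emph{auxiliary} if it takes finitely many values and is generated from $X$ and from randomness independent of $(X,J)$.
Given $X$ and any collection of auxiliary variables, $J$ still has law $\mu^\pi$, so Lemma~\ref{lem:var} applies conditionally.
The \emph{distortion} of an auxiliary $U\in\Delta_m$ is
\[
\rho(U)=\Lnorm{r_{U-W}(J)}+\Lnorm{[G_U^\pi]_J}.
\]
It depends only on the law of $(X,U)$.
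We always have $\rho(U)\le3$, and $\rho(W)\le2\zeta$.

The next lemma is the central step.
It analyzes one round of messages, each of which names an objective drawn from $U$.

\begin{lemma}\label{lem:round}
Let $Y$ and $U\in\Delta_m$ be auxiliary, and let $q\in\Delta_m$ be a function of $Y$ with positive entries.
Given $(X,J,Y,U)$, let $Z_1,\dots,Z_L$ be independent with law $U$.
Put
\[
U_t=\EE[U\mid Y,Z_{1:t}],\qquad\tilde U=\frac1L\sum_{t=0}^{L-1}U_t,\qquad\iota=I(J;Z_{1:L}\mid Y).
\]
Then
\begin{align}
I(X;Z_{1:L}\mid Y)&\le L\big(\EE\KL(U\|q)-\EE\KL(\tilde U\|q)\big),\label{eq:cost}\\
\rho(\tilde U)&\le2\rho(U)+22\sqrt{(1+\iota)/L}.\label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
All sums over $t$ run from $0$ to $L-1$.
By the chain rule,
\[
I(X;Z_{1:L}\mid Y)\le I(X,U;Z_{1:L}\mid Y)=\sum_t\EE\KL(U\|U_t)=\sum_t\big(\EE\KL(U\|q)-\EE\KL(U_t\|q)\big).
\]
Convexity of $\KL(\cdot\|q)$ gives \eqref{eq:cost}.

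\emph{The reward term.}
Let $\cG_t=\sigma(J,Y,Z_{1:t})$, $U_t'=\EE[U\mid\cG_t]$ and $\kappa_t=\frac12\|U_t'-U_t\|_1$.
The chain rule and Pinsker's inequality give $\iota=\sum_t\EE\KL(U_t'\|U_t)\ge2\sum_t\EE\kappa_t^2$.
Hence
\[
\bar\kappa:=\frac1L\sum_t\|\kappa_t\|_{L_2}\le\sqrt{\iota/(2L)}.
\]
The variable $r_{U_t'}(J)$ is the best $\cG_t$-measurable predictor of $r_U(J)$ in $L_2$.
Compare it with $t^{-1}\sum_{l\le t}r_{e_{Z_l}}(J)$, or with $1/2$ if $t=0$, to see that its error is at most $(t+1)^{-1/2}$.
Together with \eqref{eq:lip}, this yields
\begin{equation}\label{eq:alpha}
\bar\alpha:=\frac1L\sum_t\Lnorm{r_{U-U_t}(J)}\le\frac2{\sqrt L}+\bar\kappa,
\qquad
\Lnorm{r_{\tilde U-W}(J)}\le\Lnorm{r_{U-W}(J)}+\bar\alpha .
\end{equation}

\emph{A majorant of $G_{\tilde U}^\pi$.}
For each objective $i$, define a $\cG_t$-measurable function on $\cS$ by
\[
y_{t,i}=\omega_{t,i}\,\EE[v_{e_i}^\pi\mid\cG_t],\qquad\omega_{t,i}=\min\{1,U_t(i)/U_t'(i)\},
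\]
with $\omega_{t,i}=1$ if $U_t'(i)=0$.
For all $u\in\Delta_m$ simultaneously, $\sum_iu_iy_{t,i}\le\EE[v_u^\pi\mid\cG_t]\le v_u$.
Substituting $u=U$ gives
\begin{equation}\label{eq:below}
\sum_iU(i)y_{t,i}\le v_U .
\end{equation}
In the other direction, $U_t'(i)\omega_{t,i}=\min\{U_t(i),U_t'(i)\}$ and $0\le v_{e_i}^\pi\le1$, so
\begin{align}
\sum_iU_t'(i)y_{t,i}
&\ge\EE[v_{U_t}^\pi\mid\cG_t]-\kappa_t
=\EE[v_U-G_U^\pi-v_{U-U_t}^\pi\mid\cG_t]-\kappa_t\notag\\
&\ge v_{U_t}-2\kappa_t-\EE[G_U^\pi+v_{U-U_t}^\pi\mid\cG_t].\label{eq:above}
\end{align}
The last step uses $\EE[v_U\mid\cG_t]\ge v_{U_t'}\ge v_{U_t}-\kappa_t$, which follows from convexity and \eqref{eq:lip}.
Let $M=L^{-1}\sum_t\sum_i(U_t'(i)-U(i))y_{t,i}$.
Combine \eqref{eq:below} with \eqref{eq:above}, average over $t$, use $v_{\tilde U}\le L^{-1}\sum_tv_{U_t}$, and subtract $v_{\tilde U}^\pi$.
The result is
\begin{equation}\label{eq:major}
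G_{\tilde U}^\pi\le G_U^\pi+v_{U-\tilde U}^\pi+M+\frac1L\sum_t\Big(2\kappa_t+\EE[G_U^\pi+v_{U-U_t}^\pi\mid\cG_t]\Big).
\end{equation}

\emph{The size of $M$.}
Write
\[
LM=\sum_t\Big(y_{t,Z_{t+1}}-\sum_iU(i)y_{t,i}\Big)-\sum_t\Big(y_{t,Z_{t+1}}-\sum_iU_t'(i)y_{t,i}\Big).
\]
The first sum is a martingale for the filtration $\sigma(\cG_t,U)$, and the second is a martingale for $\cG_t$.
In both filtrations $J$ is known at time zero, so the increments of each sum are orthogonal for $\EE|\cdot|_J^2$.
Each increment has second moment at most
\[
\EE|y_{t,Z_{t+1}}|_J^2=\EE\sum_iU_t'(i)\,\omega_{t,i}^2\,\big|\EE[v_{e_i}^\pi\mid\cG_t]\big|_J^2\le\EE\sum_iU_t(i)|v_{e_i}^\pi|_J^2\le9 .
\]
The first inequality uses $U_t'(i)\omega_{t,i}^2\le U_t(i)$ and conditional Jensen.
The second is Lemma~\ref{lem:var}(b), which applies because $U_t$ is auxiliary.
Thus $\Lnorm{|M|_J}\le6/\sqrt L$.

Now apply $\Lnorm{[\cdot]_J}$ to \eqref{eq:major}.
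Conditional expectation given $\cG_t$ does not increase this functional, since $[\cdot]_J$ is convex and $J$ is $\cG_t$-measurable.
Lemma~\ref{lem:var}(b) gives $\Lnorm{|v_{U-U_t}^\pi|_J}\le3\Lnorm{r_{U-U_t}(J)}$.
Therefore
\[
\Lnorm{[G_{\tilde U}^\pi]_J}\le2\Lnorm{[G_U^\pi]_J}+6\bar\alpha+6/\sqrt L+2\sqrt2\,\bar\kappa .
\]
Adding \eqref{eq:alpha} gives $\rho(\tilde U)\le2\rho(U)+(20+7\sqrt\iota)/\sqrt L$, which implies \eqref{eq:dist}.
\end{proof}

We now run one round per scale, keeping all earlier messages.

\begin{lemma}\label{lem:code}
There are auxiliary variables $Y_0,Y_1,\dots$, each determining its predecessors, functions $W_n=W_n(Y_n)\in\Delta_m$, and numbers $a_n\ge0$ such that
\[
I(X;Y_n)\le C\beta\lambda\,4^n,\qquad\rho(W_n)\le C(a_n+\zeta),\qquad\sum_{n\ge0}2^na_n\le C .
\]
\end{lemma}

\begin{proof}
Let $K$ be the largest $k\ge0$ with $2^{-k}\ge2\zeta$, or $K=0$ if there is none.
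Then $2^{-K}\le4\zeta$.
We construct nested transcripts $M_0,\dots,M_K$ and estimates $\tilde U_k=\tilde U_k(M_k)$ such that
\begin{equation}\label{eq:goal}
\rho(\tilde U_k)\le2^{5-k},\qquad\sum_{k=0}^K2^{-k}\sqrt{I(X;M_k)}\le C\sqrt{\beta\lambda}.
\end{equation}
Write $h_0=I(X;M_0)$ and $h_k=I(X;M_k\mid M_{k-1})$.
Since $\sqrt{I(X;M_k)}\le\sum_{l\le k}\sqrt{h_l}$, the second requirement follows from $\sum_k2^{-k}\sqrt{h_k}\le C\sqrt{\beta\lambda}$.

\emph{Round zero.}
Let $p=\lceil\lambda\rceil$ and $b=\lceil\beta\rceil$.
Define probability vectors by $q(i)\propto1+\lfloor pW(i)\rfloor$ and $\nu(j)\propto1+\lfloor b\mu^\pi(j)\rfloor$.
Set $M_0=(q,\nu)$ and $\tilde U_0=q$.
The variable $M_0$ takes at most $\binom{m+p}p\binom{SA+b}b$ values.
Also $W(i)/q(i)\le1+m/p$ and $\mu^\pi(j)/\nu(j)\le1+SA/b$.
By \eqref{eq:logs},
\begin{equation}\label{eq:budgets}
h_0\le C\beta\lambda,\qquad\KL(W\|q)\le C\beta,\qquad I(J;X\mid M_0)\le\EE\KL(\mu^\pi\|\nu)\le C\lambda .
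\end{equation}

\emph{Coarse rounds.}
For $x\ge2\zeta$, let
\[
F(x)=\inf\{\EE\KL(U\|q):U\text{ auxiliary},\ \rho(U)\le x\}.
\]
This function is nonincreasing, and $0\le F\le C\beta$ because $W$ is admissible.
Let $K_1=\lceil\log_2(e+SA/\beta)\rceil\le C\lambda$.
For $1\le k\le\min\{K,K_1\}$, choose $U$ with $\rho(U)\le2^{-k}$ and $\EE\KL(U\|q)\le F(2^{-k})+2^{-k}$, and generate it from $X$ with fresh randomness.
Apply Lemma~\ref{lem:round} with $Y=M_{k-1}$ and with $L_k$ the least positive integer $L$ satisfying
\[
4^{-k}L\ge1+I(J;Z_{1:L}\mid M_{k-1}).
\]
It exists because the information is at most $\log(SA)$, and it is not random.
Let $\iota_k$ be the information at $L=L_k$.
Minimality gives $4^{-k}L_k\le2+\iota_k$.
Set $M_k=(M_{k-1},Z_{1:L_k})$ and $\tilde U_k=\tilde U$.

By \eqref{eq:dist}, $\rho(\tilde U_k)\le24\cdot2^{-k}\le2^{5-k}$.
Thus $\tilde U_k$ is admissible in the definition of $F(2^{5-k})$, and \eqref{eq:cost} gives
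\[
h_k\le L_kb_k,\qquad b_k:=F(2^{-k})-F(2^{5-k})+2^{-k}.
\]
Telescoping gives $\sum_kb_k\le C\beta$.
The chain rule, data processing and \eqref{eq:budgets} give $\sum_k\iota_k\le I(J;X\mid M_0)\le C\lambda$.
Summing over the coarse rounds,
\[
\sum_k2^{-k}\sqrt{h_k}\le\sum_k\sqrt{b_k(2+\iota_k)}\le\sqrt{C\beta\,(2K_1+C\lambda)}\le C\sqrt{\beta\lambda}.
\]

\emph{Fine rounds.}
For $K_1<k\le K$, append to the transcript, for every $j$, the one of $2^k$ equal subintervals of $[0,1]$ that contains $r_W(j)$.
Let $\tilde U_k$ be a fixed preference consistent with these intervals.
By \eqref{eq:lip}, $\rho(\tilde U_k)\le2^{-k}+\sqrt2(\zeta+2^{1-k})\le2^{5-k}$.
Moreover $h_k\le kSA$, and $\sum_{k>K_1}2^{-k}\sqrt{kSA}\le C\sqrt{SA\,2^{-K_1}}\le C\sqrt\beta$.
This proves \eqref{eq:goal}.

\emph{Reindexing.}
Fix $R=C\beta\lambda\ge h_0$, and let $k(n)$ be the largest $k\le K$ with $I(X;M_k)\le R4^n$.
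Set $Y_n=M_{k(n)}$, $W_n=\tilde U_{k(n)}$ and $a_n=2^{-k(n)}1\{k(n)<K\}$.
Then $\rho(W_n)\le32(a_n+4\zeta)$.
If $k(n)=k<K$, then $R4^n<I(X;M_{k+1})$.
By \eqref{eq:goal},
\[
\sum_n2^na_n\le\sum_{k<K}2^{1-k}\sqrt{I(X;M_{k+1})/R}\le C.\qedhere
\]
\end{proof}

\subsection{Concentration}

The next lemma controls the sampling error of the true optimal values, uniformly in the preference.

\begin{lemma}\label{lem:chain}
Let $B=\beta\lambda+\log(8SA/\delta)$ and $N\ge C_0HB/\eta^2$, where $C_0$ is a sufficiently large absolute constant.
With probability at least $1-\delta/2$, for all $w\in\cC$, policies $\pi$, start states $s_0$ and pairs $j$,
\begin{align}
\gamma H\,\EE_\pi|\xi_Jv_w|&\le\theta\big(\eta+\|G_w^\pi\|_\infty\big),\label{eq:E1}\\
\gamma|\xi_jv_w|&\le\theta\eta.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Fix $s_0$ and $\zeta\in\{\eta,2\eta,4\eta,\dots,1\}$.
Let $p$ be the probability that some $w\in\cC$ and $\pi$ satisfy
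\begin{equation}\label{eq:bad}
\|G_w^\pi\|_\infty\le\zeta,\qquad\gamma H\,\EE_\pi|\xi_Jv_w|>\theta\zeta/2 .
\end{equation}
We claim that $p\le e^{-B\zeta/\eta}$.
Suppose not.
Let $X$ be the sample conditioned on this event, let $(W,\pi)$ be a witness chosen as a function of $X$, and apply Lemma~\ref{lem:code}.

\emph{The chain.}
For $0\le n<n_*$, let $D_n$ be the cell containing $W$ in the partition of Lemma~\ref{lem:cover} with $\tau=2^{-n}$.
For each $j$, let $g_{n,j}=v_u$, where $u$ minimizes $\sd_j(v_u-v_{W_n})$ over $\cC\cap D_n$, with ties broken in a fixed order.
Since $W$ is a candidate,
\[
\sd_j(g_{n,j}-v_W)\le2\sd_j(v_W-v_{W_n}),\qquad\|g_{n,j}-v_W\|_\infty\le2^{-n}.
\]
Put $g_{-1,j}=0$, $g_{n_*,j}=v_W$ and $f_{n,j}=g_{n,j}-g_{n-1,j}$.
Then $v_W=\sum_{n=0}^{n_*}f_{n,j}$ and $\|f_{n,j}\|_\infty\le3\cdot2^{-n}$.
Define
\[
\sigma_n=\gamma\sqrt H\sum_j\mu^\pi(j)\sd_j(f_{n,j}).
\]
Apply Lemma~\ref{lem:var}(b) and (c) to the decomposition $v_W-v_{W_n}=v^\pi_{W-W_n}+G_W^\pi-G_{W_n}^\pi$.
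This shows that $\gamma\sqrt H\sum_j\mu^\pi(j)\sd_j(v_W-v_{W_n})$ has $L_2$ norm at most $4\rho(W_n)+8\zeta$.
Setting $a_{-1}=1$, and using the last assertion of Lemma~\ref{lem:var} for $g_{-1,j}$, we obtain
\begin{equation}\label{eq:sigma}
\|\sigma_n\|_{L_2}\le C(a_n+a_{n-1}+\zeta)\qquad(0\le n\le n_*).
\end{equation}

\emph{Change of measure.}
The family $\mathbf f_n=(f_{n,j})_j$ is determined by $Y_n$, by the cells at levels $n$ and $n-1$ where these are defined, and, when $n=n_*$, by $W$.
Lemmas~\ref{lem:cover} and~\ref{lem:code} give $I(X;\mathbf f_n)\le C\beta\lambda4^n$.
Let $\Lambda_n$ be the least $x\ge0$ such that
\[
|\xi_jf_{n,j}|\le\sd_j(f_{n,j})\sqrt{2x/N}+6\cdot2^{-n}x/N\qquad\text{for all }j.
\]
Let $\mathsf Q$ be the law of $(X,\mathbf f_n)$.
Let $\mathsf Q_0$ be the product of the unconditioned law of the sample and the marginal law of $\mathbf f_n$.
Then $\KL(\mathsf Q\|\mathsf Q_0)=I(X;\mathbf f_n)+\log(1/p)$.
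By \eqref{eq:bern}, $\mathsf Q_0(\Lambda_n>x)\le2SAe^{-x}$, so $\EE_{\mathsf Q_0}e^{\Lambda_n/2}\le3SA$.
The Donsker--Varadhan inequality $\EE_{\mathsf Q}\Phi\le\KL(\mathsf Q\|\mathsf Q_0)+\log\EE_{\mathsf Q_0}e^\Phi$ now gives
\begin{equation}\label{eq:Lambda}
\EE\Lambda_n\le CB(4^n+\zeta/\eta).
\end{equation}

\emph{Summation.}
Take expectations in \eqref{eq:bad}, and use Cauchy--Schwarz with \eqref{eq:sigma} and \eqref{eq:Lambda}:
\begin{align*}
\frac{\theta\zeta}2
&\le\sum_{n=0}^{n_*}\EE\Big[\sigma_n\sqrt{2H\Lambda_n/N}+6\cdot2^{-n}H\Lambda_n/N\Big]\\
&\le C\sqrt{\frac{HB}N}\sum_{n=0}^{n_*}(a_n+a_{n-1}+\zeta)\big(2^n+\sqrt{\zeta/\eta}\big)+\frac{CHB}N\sum_{n=0}^{n_*}\big(2^n+2^{-n}\zeta/\eta\big).
\end{align*}
Recall that $\sum_n2^na_n\le C$ and $\eta\le\zeta\le1$, and note that $n_*+1\le C\eta^{-1/2}$.
The first sum on the last line is therefore at most $C\zeta/\eta$, and the second is at most $4/\eta$.
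Hence $\theta\zeta/2\le C\zeta/\sqrt{C_0}$, which is false for large $C_0$.
This proves the claim.

A union bound over $s_0$ and $\zeta$ has total probability at most $2Se^{-B}\le\delta/4$.
Outside these events, \eqref{eq:E1} follows by taking the smallest admissible $\zeta\ge\|G_w^\pi\|_\infty$.

The argument so far did not use independence between different rows of $\hat P$.
To obtain \eqref{eq:E2}, fix $j$ and adjoin one new state, all of whose actions have reward $\rb(j)$, true row $P_j$ and empirical row $\hat P_j$.
The values of the old states are unchanged, and there are at most $2SA$ pairs.
Apply \eqref{eq:E1} to this model with $\delta/(SA)$ in place of $\delta$, which changes $\beta\lambda$ and $B$ by at most constant factors.
Start at the new state and take $\pi$ optimal.
The first pair has occupancy $1/H$, so $\gamma|\xi_jv_w|\le\theta\eta$.
A union bound over $j$ costs a further $\delta/4$.
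\end{proof}

It remains to pass from $v_w$ to $\hat v_w$.
We use a leave-one-out argument \citep{agarwal2020}, with monotonicity replacing a net as in \citep{zurek2026}.

\begin{lemma}\label{lem:loo}
Fix $w\in\Delta_m$ and a pair $j$, and let $N\ge8H$.
With probability at least $1-4e^{-cN/H}$,
\begin{equation}\label{eq:E3}
|\xi_j\hat v_w|\le8|\xi_jv_w|+\theta\,\nn_j(\hat v_w-v_w).
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $w$ and condition on all rows of $\hat P$ except row $j$.
For $x\in\RR$, let $v^x$ be the fixed point of the empirical Bellman optimality operator in which the action value of the pair $j$ is frozen at $x$.
It does not depend on $\hat P_j$.
Each coordinate of $v^x$ is convex, nondecreasing and $1$-Lipschitz in $x$, because value iteration preserves these properties.
Let $x_0$ be the unique solution of $x_0=r(j)/H+\gamma P_jv^{x_0}$, and write $v^\circ=v^{x_0}$.
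For $x\ne x_0$, put
\[
h_x=\frac{v^x-v^\circ}{x-x_0}\in[0,1]^\cS,\qquad g_x=1-\gamma h_x\in[1/H,1]^\cS .
\]
By convexity, the functions $g_x$ are totally ordered.
For each integer $i\ge0$, let $g^{(i)}$ be the pointwise infimum of those $g_x$ with $P_jg_x\ge2^i/H$, if there are any.
It is a decreasing limit of such functions, so $P_jg^{(i)}\ge2^i/H$.
By the multiplicative Chernoff bound, $\hat P_jg^{(i)}\ge2^{i-1}/H$ for all $i$, except with probability $\sum_ie^{-2^iN/(8H)}\le2e^{-N/(8H)}$.
On this event,
\begin{equation}\label{eq:ratio}
\hat P_jg_x\ge\tfrac14P_jg_x\qquad\text{for all }x\ne x_0 .
\end{equation}

Let $\hat x=r(j)/H+\gamma\hat P_j\hat v$, so that $\hat v=v^{\hat x}$.
We claim that
\begin{equation}\label{eq:loo}
|\xi_j\hat v|\le4|\xi_jv^\circ|,\qquad\nn_j(\hat v-v^\circ)\le2|\xi_j\hat v| .
\end{equation}
This is clear if $z:=\hat x-x_0$ is zero.
Otherwise, the identity $z=\gamma\hat P_j\hat v-\gamma P_jv^\circ$ can be rearranged in two ways:
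\[
zP_jg_{\hat x}=\gamma\xi_j\hat v,\qquad z\hat P_jg_{\hat x}=\gamma\xi_jv^\circ .
\]
With \eqref{eq:ratio}, these give the first bound in \eqref{eq:loo}.
Since $P_jg_{\hat x}\ge1/H$, they also give $\|\hat v-v^\circ\|_\infty\le|z|\le H|\xi_j\hat v|$ and
\[
\Var_j(\hat v-v^\circ)\le z^2P_j(1-h_{\hat x})\le z^2P_jg_{\hat x}\le H|\xi_j\hat v|^2,
\]
which prove the second.

Finally, $v^\circ-v$ does not depend on $\hat P_j$.
By \eqref{eq:bern2}, $|\xi_j(v^\circ-v)|\le(\theta/8)\nn_j(v^\circ-v)$, except with probability $2e^{-cN/H}$.
Then \eqref{eq:loo} gives
\[
|\xi_j\hat v|\le4|\xi_jv|+(\theta/2)\nn_j(\hat v-v)+\theta|\xi_j\hat v|,
\]
and \eqref{eq:E3} follows.
\end{proof}

We can now assemble the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first check that \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} hold for all $w\in\cC$, $\pi$, $s_0$ and $j$, with probability at least $1-\delta$, if $c_1$ is large.

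If $\beta\lambda\le S$, apply Lemma~\ref{lem:chain}, and apply Lemma~\ref{lem:loo} to every $(w,j)$.
The latter union bound costs $4SA|\cC|e^{-cN/H}\le\delta/2$, since $\log|\cC|\le C\beta\lambda/\eta^2$.

If $S<\beta\lambda$, take for each $j$ a $\frac12$-net of the unit ball of the norm $\nn_j$, with at most $5^S$ points.
Apply \eqref{eq:bern2} with $t=\theta\eta/6$ to all of them.
With probability at least $1-\delta$, we get $|\xi_jg|\le(\theta\eta/3)\nn_j(g)$ for all $j$ and all $g\in\RR^\cS$.
This implies \eqref{eq:E2} and \eqref{eq:E3} directly.
It implies \eqref{eq:E1} because $\gamma H\EE_\pi\nn_J(v_w)\le\sqrt2+1$ by Lemma~\ref{lem:var}.

The rest is deterministic.
Fix $w\in\cC$, drop it from the notation, and let $f=\hat v-v$.
Define the nonnegative gaps
\[
\Delta(j)=v(s_j)-r(j)/H-\gamma P_jv,\qquad\hat\Delta(j)=\hat v(s_j)-r(j)/H-\gamma\hat P_j\hat v .
\]
Then $f(s_j)-\gamma P_jf=\hat\Delta(j)-\Delta(j)+\gamma\xi_j\hat v$.
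By \eqref{eq:flow}, $H\EE_\pi\Delta(J)=G^\pi(s_0)$ and
\begin{equation}\label{eq:ident}
f(s_0)+G^\pi(s_0)=H\EE_\pi\hat\Delta(J)+\gamma H\EE_\pi\xi_J\hat v .
\end{equation}
Let $\pi^*$ be optimal under $P$, and let $\hat\pi$ be greedy for $w^\top\Qb_T(\cdot,\cdot;w)$.
Proposition~\ref{prop:vi} gives $\hat\Delta(s,\hat\pi(s))\le\gamma^T\le\eta/H$ for every $s$.
Let $\cE$ be the maximum of $\gamma H\EE_\pi|\xi_J\hat v|$ over $s_0$ and $\pi\in\{\pi^*,\hat\pi\}$, and let $g=\|G^{\hat\pi}\|_\infty$.
Applying \eqref{eq:ident} to the two policies gives $f\ge-\cE$ and $f+G^{\hat\pi}\le\eta+\cE$.
Hence
\begin{equation}\label{eq:fg}
\|f\|_\infty\le\eta+\cE,\qquad g\le\eta+2\cE .
\end{equation}
For either policy, $H\EE_\pi(f(s_J)-\gamma P_Jf)_-\le g+\cE$.
Lemma~\ref{lem:var}(a) therefore gives $\gamma\sqrt H\,\EE_\pi\sd_J(f)\le\sqrt2(\|f\|_\infty+g+\cE)$.
Averaging \eqref{eq:E3}, and then using \eqref{eq:E1} and \eqref{eq:fg},
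\[
\cE\le8\theta(\eta+g)+\theta\big(\sqrt2(\|f\|_\infty+g+\cE)+\|f\|_\infty\big)\le10\theta(3\eta+4\cE).
\]
As $\theta=1/100$, we conclude that $\cE\le\eta/2$, $\|f\|_\infty\le3\eta/2$ and $g\le2\eta$.
By \eqref{eq:E2}, the optimal action values of the two models differ at each pair $j$ by
\[
\gamma|\hat P_j\hat v-P_jv|\le\|f\|_\infty+\gamma|\xi_jv|\le2\eta .
\]

In the original units, the value error and the policy loss on $\cC$ are thus at most $4H\eta\le\epsilon/2$.
By \eqref{eq:round}, replacing $w$ by $\bar w$ changes the value of any policy, in either model, by at most $\epsilon/8$.
Both errors are therefore at most $3\epsilon/4$ on all of $\Omega$.
This proves \eqref{eq:policy}, and $d(\Qb_T,\Qb^*)\le\gamma^TH+3\epsilon/4\le\epsilon$ proves \eqref{eq:value}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $\alpha=5000\epsilon/H\le1/4$ and $\cA=\{0,\dots,A-1\}$.
Our instances contain \emph{source} states with rare exits, as in \citep{azar2013,wang2026}.
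At a source $x$, every action returns to $x$ with probability $\gamma$, and otherwise exits to a part of the model from which no source can be reached.
For a given preference, let $u_a$ be the scalar value of repeating action $a$ until the exit and acting optimally afterwards.
The optimal value at $x$ is $\max_au_a$, and the value of a policy $\pi$ at $x$ is at most $u_{\pi(x)}$.

In each family of instances below, $u_0$ is known.
We turn the output of the algorithm into an answer for each source $x$ and preference $w$.
For goal \eqref{eq:value}, answer \emph{yes} exactly when $\max_aw^\top\Qb(x,a;w)>u_0+\epsilon$.
For goal \eqref{eq:policy}, answer \emph{yes} exactly when $\pi_w(x)\ne0$.
When the algorithm succeeds, the answer is
\begin{equation}\label{eq:test}
\text{yes if }\max_{a\ne0}u_a>u_0+2\epsilon,\qquad\text{no if }\max_{a\ne0}u_a<u_0-2\epsilon .
\end{equation}

Let $N_{x,a}$ be the number of queries to $(x,a)$, which we may assume has finite mean.
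If two instances differ only at $(x,a)$, the chain rule shows that the relative entropy between the laws of the transcripts equals $\EE N_{x,a}$, under the first instance, times the relative entropy between the two rows.

The first lemma is a standard testing argument with one objective; its nonadaptive part has a counterpart in \citep{zurek2026}.

\begin{lemma}\label{lem:single}
An $(\epsilon,\delta)$-correct algorithm makes at least $cSAH\alpha^{-2}\log(S/\delta)$ queries in expectation on some instance.
If it draws $N$ samples from every pair, then also $N\ge cH\alpha^{-2}\log A$.
\end{lemma}

\begin{proof}
Let all objectives be equal.
There are two absorbing states, with rewards $1$ and $0$, and $S-2$ sources with reward $0$.
An instance is indexed by $\phi\in\cA^{S-2}$.
An exit from $(x,a)$ reaches the rewarding state with probability $(1+\alpha)/2$ if $a=0$, with probability $1/2+\alpha$ if $a=\phi_x\ne0$, and with probability $1/2$ otherwise.
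The value $u_a$ is $\gamma H/(1+\gamma)$ times this probability, so $|u_a-u_0|\ge\alpha H/6>2\epsilon$ for $a\ne0$.
By \eqref{eq:test}, on success the answers identify all the bits $1\{\phi_x\ne0\}$.

Let $p(\phi,x)$ be the probability under $\phi$ that the answer is wrong at $x$ and nowhere else.
These events are disjoint, so $\sum_xp(\phi,x)\le\delta$.
Suppose $\phi_x=0$, and let $\phi'$ be obtained by setting $\phi_x=a\ne0$.
The event that all answers are correct for $\phi$ has probability at least $1-\delta$ under $\phi$, and probability $p(\phi',x)$ under $\phi'$.
The two rows have relative entropy at most $4\alpha^2/H$.
By data processing,
\[
\frac{4\alpha^2}H\,\EE_\phi N_{x,a}\ge(1-\delta)\log\frac1{p(\phi',x)}-\log2 .
\]
Give $\phi$ independent coordinates, each zero with probability $1/2$ and otherwise uniform on the nonzero actions.
Average the last display over uniform $x$ and $a\ne0$, and over $\phi$ conditioned on $\phi_x=0$.
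The average of $p(\phi',x)$ is at most $2\delta/(S-2)$.
By Jensen's inequality, the average of the right side is at least $c\log(S/\delta)$.
Removing the conditioning costs a factor of two, and summing over $(x,a)$ proves the first claim.

For the second claim, compare $\phi=0$ with the mixture in which one fixed coordinate is uniform on the nonzero actions.
The $\chi^2$ divergence of the mixture's sample law from that under $\phi=0$ is $((1+4\alpha^2/H)^N-1)/(A-1)$.
Their total variation distance is at least $1-2\delta\ge3/4$, so the divergence is at least $1$.
Hence $e^{4\alpha^2N/H}\ge A$.
\end{proof}

The next construction produces the product of logarithms.
A single preference stores $\ell$ codewords of $k$ bits each, and planning in a tree reads off any one of these $k\ell$ bits.
We then recover the transitions from the answers, following the approach of \citep{jin2020,wang2026}.

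\begin{lemma}\label{lem:multi}
If $m\ge36\log(SA)$, an $(\epsilon,\delta)$-correct algorithm makes at least $cSAH\alpha^{-2}\Gamma$ queries in expectation on some instance.
\end{lemma}

\begin{proof}
\emph{Parameters.}
Let $n_0=\lceil8\log(SA)\rceil$, so that $m\ge4n_0$.
Put
\[
\ell=\min\big\{\lfloor\log_2(m/n_0)\rfloor-1,\lfloor S/32\rfloor\big\},\qquad S'=\frac S{8\ell},\qquad k=\big\lfloor\min\{S',\tfrac13\log_2(S'A)\}\big\rfloor .
\]
Then $\ell\ge1$, $S'\ge4$ and $k\ge1$.
Let $h\ge0$ be the largest integer with $kA^h\le S'$.
Since $k4^k\le8^k\le S'A$,
\[
2^k\le\sqrt{A\cdot S'/k}\le\max\{A,S'/k\}\le A^{h+1}.
\]
Since $A^h\le S\le A^H$ and $H\ge2$, we have $\gamma^h\ge\gamma^H\ge1/4$.

Let $D=k\ell$.
We claim that $D\ge c\Gamma$.
If $\ell=\lfloor S/32\rfloor$ or $k=\lfloor S'\rfloor$, then $D\ge cS$.
Otherwise $c\beta\le\ell\le\log_2m$ and $S'A\ge\max\{8,SA/(8\log_2m)\}$, so $k\ge c\lambda$ and $D\ge c\beta\lambda$.
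If $D<8$, the lemma follows from Lemma~\ref{lem:single}, so assume $D\ge8$.

\emph{Objectives and preferences.}
By Hoeffding's inequality, a Hamming ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}\le1/(SA)$ of $\{0,1\}^{n_0}$.
A greedy choice thus gives $SA$ codewords at pairwise distance at least $n_0/4$.
Assign distinct codewords $\mathsf c(a)$ to the actions.
Separately, assign distinct codewords $\mathsf c(t)$ to the $2^k\le SA$ strings $t\in\{\pm1\}^k$.

Index $n_02^{\ell+1}\le m$ of the objectives by $(i,z)$, with $1\le i\le n_0$ and $z=(z_0,\dots,z_\ell)\in\{0,1\}^{\ell+1}$.
The others will receive zero weight.
For $0\le b\le\ell$ and a codeword $\mathsf c$, let $\rb^{b,\mathsf c}$ have entry $1\{z_b=\mathsf c_i\}$ at $(i,z)$, and zero at the unused objectives.
For an action $a$ and $\tau=(\tau^1,\dots,\tau^\ell)\in(\{\pm1\}^k)^\ell$, let $w_{a,\tau}$ be uniform on the $n_0$ objectives
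\[
\big(i,(\mathsf c(a)_i,\mathsf c(\tau^1)_i,\dots,\mathsf c(\tau^\ell)_i)\big),\qquad1\le i\le n_0 .
\]
Then $w_{a,\tau}^\top\rb^{b,\mathsf c}=1$ if $\mathsf c$ is the codeword stored in position $b$, and $w_{a,\tau}^\top\rb^{b,\mathsf c}\le3/4$ for every other codeword.

\emph{Trees.}
For each of the $D$ indices $y=(b,l)$, with $1\le b\le\ell$ and $1\le l\le k$, build a complete $A$-ary tree of depth $h$, whose root we also call $y$.
At an internal node, the actions lead deterministically to the children and have zero reward.
At a leaf, every action is a self-loop.
For each string $t$ with $t_l=1$, give a different one of the $A^{h+1}$ leaf--action pairs the reward $\rb^{b,\mathsf c(t)}$.
Give the remaining leaf--action pairs, of which there is at least one, the reward $\frac34\one$.
Write $\tau_y=\tau^b_l$.
Under $w_{a,\tau}$, the best leaf reward is $1$ if $\tau_y=1$ and $3/4$ otherwise.
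The optimal value of the root is therefore $\gamma^hH(7+\tau_y)/8$.
The trees use at most $2A^hD\le S/4$ states.

\emph{Sources.}
Add an absorbing state $o$ with reward $\frac78\gamma^h\one$.
All remaining states, of which there are at least $S/2$, are sources.
At a source, action $0$ has reward $\one$ and action $a\ne0$ has reward $\rb^{0,\mathsf c(a)}$.
An instance $\sigma$ specifies a vector $\sigma_{x,a}\in\{\pm1\}^D$ for each source $x$ and $a\ne0$, and we set $\sigma_{x,0}=0$.
An exit from $(x,a)$ picks $y$ uniformly, moves to the root $y$ with probability $(1+\alpha\sigma_{x,a}(y))/2$, and otherwise moves to $o$.
Under $w=w_{a,\tau}$, every action $a'$ at $x$ has
\[
u_{a'}=\frac H{1+\gamma}\bigg(w^\top\rb(x,a')+\gamma^{h+1}\Big(\frac78+\frac{\langle\one,\tau\rangle+\alpha\langle\sigma_{x,a'},\tau\rangle}{16D}\Big)\bigg).
\]
Let $a\ne0$.
For $a'\notin\{0,a\}$, this gives $u_{a'}\le u_0-H/10<u_0-2\epsilon$.
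If $|\langle\sigma_{x,a},\tau\rangle|\ge D/8$, then $u_a-u_0$ has the sign of $\langle\sigma_{x,a},\tau\rangle$ and magnitude at least $\alpha H/2048>2\epsilon$.
By \eqref{eq:test}, on success the answers reveal the sign of $\langle\sigma_{x,a},\tau\rangle$ for every such $\tau$.

\emph{Decoding.}
Let $\hat\sigma_{x,a}\in\{\pm1\}^D$ be any vector consistent with the answers in this sense, or an arbitrary vector if none is.
Two consistent vectors differ in fewer than $D/8+1\le D/4$ coordinates.
Indeed, suppose otherwise.
Let $\tau$ agree with the first vector where they differ, and choose its other signs so that those coordinates contribute at most $1$ in absolute value to the inner products.
The two inner products are then at least $D/8$ and at most $-D/8$, so the vectors require opposite answers.

Draw $\sigma$ uniformly.
The expected fraction of coordinates $(x,a,y)$ at which $\hat\sigma$ is wrong is at most $1/4+\delta\le3/8$.
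Consider the laws of the transcript under $\sigma$ and under $\sigma$ with coordinate $(x,a,y)$ flipped.
Averaged over $\sigma$ and $(x,a,y)$, their total variation distance is at least $1-2\cdot\frac38=\frac14$.
By Pinsker's and Jensen's inequalities, their average relative entropy is at least $1/8$.
The two rows at $(x,a)$ have relative entropy at most
\[
\frac1{HD}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}{HD},
\]
as one sees by revealing the index picked at an exit.
Thus the average of $\EE_\sigma N_{x,a}$ is at least $HD/(24\alpha^2)$.
There are at least $SA/4$ pairs $(x,a)$ with $a\ne0$, and $D\ge c\Gamma$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $H\alpha^{-2}=cH^3/\epsilon^2$, part (b) follows from Lemmas~\ref{lem:single} and~\ref{lem:multi}.
For part (a), the total number of samples is $SAN$.
The two claims of Lemma~\ref{lem:single} give $N\ge cH^3\epsilon^{-2}\log(SA/\delta)$.
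If $m<36\log(SA)$, then $\Gamma\le C\log(SA)$ and we are done.
Otherwise Lemma~\ref{lem:multi} gives $N\ge cH^3\epsilon^{-2}\Gamma$.
\end{proof}

\end{document}
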